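# THE WORST-CASE COST OF CHOOSING A PENALTY IN CONVEX NON-CONVEX IMAGE DENOISING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much the Convex Non-Convex (CNC) denoising model of Lanza, Morigi and Sgallari can be improved by changing its penalty function. We compare scale-covariant penalties by their mean squared error under white Gaussian noise, in the worst case over all images with $n$ pixels. The ratio of the concavity parameter to the regularization parameter is fixed below the convexity threshold $1/8$, and the regularization parameter is tuned optimally. Every penalty loses a factor of at least $c\,n^{2/3}/\log n$ to some other penalty, while the minimax-concave penalty never loses more than $Cn^{2/3}$. Each of the four penalties of the original model can lose $n^{1-o(1)}$, which is almost the trivial maximum. The exponential penalty can beat each of the other three by $n^{1-o(1)}$, and its largest loss against each of them is $n^{2/3+o(1)}$.

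**Key words.** image denoising; convex non-convex regularization; penalty selection; lower bounds; total variation.

## 1. Introduction

Let $\bar u$ be an image on the lattice $\Omega=\{1,\dots,m\}^2$, with $n=m^2$ pixels, observed as $b=\bar u+\eta$. The entries of $\eta$ are independent standard Gaussian variables. Other noise levels reduce to this one by scaling. Lanza, Morigi and Sgallari [9] restore $\bar u$ by minimizing

$$\mathcal J(u)=\sum_{x\in\Omega}\phi(|D_xu|;a)+\frac\mu2\|u-b\|^2. \tag{1.1}$$

Here $D_xu\in\mathbb R^2$ is the forward-difference gradient with unit step and reflective or periodic boundary conditions. The concavity $a$ of the penalty $\phi$ is kept proportional to $\mu$.

A new exponential penalty is proposed in [9], and in experiments it outperforms the logarithmic, rational and arctangent penalties. We ask how large such gains can be, and whether some penalty leaves little room for further gains.

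All four penalties have the scale-covariant form

$$\phi(t;a)=\int_0^t p(as)\,ds,$$

where $p:[0,\infty)\to[0,1]$ is non-increasing and 1-Lipschitz, with $p(0)=1$. We call any such $p$ a *profile*. Throughout, $a=\kappa\mu$ for a fixed $\kappa\in(0,1/8)$, so that (1.1) has a unique minimizer $u_{p,\mu}$. Define

$$\mathcal E(p,\bar u)=\inf_{\mu>0}\mathbb E\|u_{p,\mu}-\bar u\|^2,\qquad \Gamma_n(p,q)=\sup_{\bar u\in\mathbb R^\Omega}\frac{\mathcal E(p,\bar u)}{\mathcal E(q,\bar u)},\qquad \Gamma_n(p)=\sup_q\Gamma_n(p,q).$$

Thus $\Gamma_n(p)$ is the largest factor by which another penalty can improve on $p$. We always have $1\le\mathcal E\le n$, so $\Gamma_n\le n$.

Our main result is that, for large $n$ and with constants depending only on $\kappa$,

$$\frac{c\,n^{2/3}}{\log n}\ \le\ \inf_p\Gamma_n(p)\ \le\ \Gamma_n(p_{\rm mc})\ \le\ Cn^{2/3}, \tag{1.2}$$

where $p_{\rm mc}(y)=(1-y)_+$ is the minimax-concave profile. If $q$ is the logarithmic, rational or arctangent profile, we also prove

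$$\Gamma_n(q,p_{\exp})=n^{1-o(1)},\qquad \Gamma_n(p_{\exp},q)=n^{2/3+o(1)},\qquad \Gamma_n(p_{\exp},p_{\rm mc})=n^{1-o(1)}. \tag{1.3}$$

The first two relations give a precise sense in which the exponential penalty is preferable to its predecessors, although it does not dominate them. These are worst-case statements. Our examples have at most five gray levels, but their contrast grows with $n$.

Convex functionals with non-convex regularizers go back to Blake and Zisserman [1] and Nikolova [12]. They were developed for one-dimensional total variation in [14]. The minimax-concave penalty is due to C.-H. Zhang [16] and was applied to image gradients in [5]. A related penalty was used in [4].

For total variation denoising [13], risk bounds on the grid in the anisotropic case are given in [3], [8], [17]. The lower bounds closest to ours are those of Fan and Guan [6], who separate total variation from $\ell_0$ penalization on a chain by a polynomial factor, and those of Y. Zhang, Wainwright and Jordan [18] for separable penalties in sparse regression. Both compare worst-case risks over a class of signals. We know of no earlier determination of the largest ratio between the risks of two convexity-preserving penalties on the same image.

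Our upper bound uses the classical error rate $n^{1/3}T^{2/3}$ for signals of variation $T$, established on chains in [11] and on connected graphs in [10]. The new step is a converse: if any CNC model attains risk $r^2$ on an image, then a truncated variation of that image is $O(r^3\sqrt n)$.

Section 2 collects the properties of the model, and Section 3 proves the upper bound. Section 4 builds a family of test images, from which Section 5 derives the lower bounds. Section 6 concludes. Three auxiliary proofs are in the appendix.

## 2. Penalty functions and convexity

Table 2.1 lists the profiles in (1.3).

| $p_{\log}$ | $p_{\rm rat}$ | $p_{\rm atan}$ | $p_{\exp}$ | $p_{\rm mc}$ |
|---|---|---|---|---|
| $(1+y)^{-1}$ | $(1+y/2)^{-2}$ | $(1+y+y^2)^{-1}$ | $e^{-y}$ | $(1-y)_+$ |

*Table 2.1. The four profiles of [9] and the minimax-concave profile.*

A profile is *regular* if it is positive and $C^1$ with $\inf p'=-1$. Its penalty then satisfies assumptions A1)–A4) of [9]. The profile $p\equiv1$ gives total variation. Lowering $\kappa$ amounts to replacing $p(y)$ by $p(sy)$ with $s<1$, so all smaller concavities are included in the supremum that defines $\Gamma_n(p)$.

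Put $\lambda=1/\mu$ and $\rho=\lambda\phi(\cdot\,;a)$. Then $\rho'(t)=\lambda p(\kappa t/\lambda)$ is non-increasing and $\kappa$-Lipschitz. For $v\in\mathbb R^2\setminus\{0\}$ let
$$Q(v)=\rho'(|v|)\,v/|v|,$$
and let $Q(0)$ be the closed disc of radius $\lambda$. A field $f=(f_x)$ is *admissible for* $u$ if $f_x\in Q(D_xu)$ for all $x$.

We view $f_x$ as a flow on the two forward edges of $x$, so that subtracting $D^Tf$ from an image moves mass along edges. The *stencil* of $x$ consists of $x$ and its forward neighbors.

**PROPOSITION 2.1.** *The minimizer $u$ of (1.1) is unique and is a Lipschitz function of $b$. Its error $e=u-\bar u$ satisfies*

$$\eta-e=D^Tf\quad\text{for some } f \text{ admissible for } u. \tag{2.1}$$

*If $f'$ is admissible for an image $u'$, then*

$$\|u-u'\|\le(1-8\kappa)^{-1}\|b-u'-D^Tf'\|. \tag{2.2}$$

*Finally, if $v\ne0$ and $g\in Q(v+d)$, then*

$$|g-Q(v)|\le\big(\kappa+2|Q(v)|/|v|\big)\,|d|. \tag{2.3}$$

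*Proof.* The function $\rho(|v|)+\kappa|v|^2/2$ is convex, with subdifferential $Q(v)+\kappa v$. Since $\|D\|^2\le8$, the functional $\lambda\mathcal J$ is $(1-8\kappa)$-strongly convex. This gives all claims except (2.3).

If $v'=v+d\ne0$, then (2.3) follows from the Lipschitz bound on $\rho'$ and from $\big|v'/|v'|-v/|v|\big|\le2|d|/|v|$. If $v'=0$, use $|g|\le\lambda\le|Q(v)|+\kappa|v|$. $\square$

By (2.1), $|e_x-\eta_x|\le4\lambda$, and $e$ and $\eta$ have the same average over $\Omega$. Hence $1\le\mathcal E\le n$.

**REMARK 2.2.** The weaker condition $a<\mu/3$ stated in [9, Theorem 3.4] does not ensure convexity; compare the later analysis in [2]. For the $\pm1$ checkerboard $v$, a regular profile and $t>0$,
$$\frac{d^2}{dt^2}\mathcal J(tv)\le\mu m^2+8(m-1)^2\phi''(2\sqrt2\,t;a).$$
Convexity therefore requires $a/\mu\le m^2/(8(m-1)^2)$. This is why we work below $1/8$.

## 3. An upper bound on the gain

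We need two lemmas. The first is a flow version of the estimates in [10], [11], and its proof is in the appendix.

**LEMMA 3.1.** *On a connected subgraph of the grid with $N$ vertices, and for any $t>0$, there is a random flow $f$ with $|f_x|\le t$ and*
$$\mathbb E\|\eta-D^Tf\|^2\le1+CN/t^2,$$
*where the norm is taken over the subgraph.*

For the rest of this section fix $\bar u$, a profile $q$ and a parameter $\lambda$. Let $u,e,f,\rho$ refer to this model, and put $r^2=\mathbb E\|e\|^2\ge1$. If $D_xz=0$ wherever $D_xu=0$, define

$$K(z)=\|z\|^2+\sum_{x:\,D_xu\ne0}\frac{\rho'(|D_xu|)}{|D_xu|}\,|D_xz|^2.$$

The second lemma says that the noise passes through the denoiser in directions where $K$ is small. It combines the half-quadratic inequality [7] with Stein's identity [15].

**LEMMA 3.2.** *Let $w_1,\dots,w_M$ be deterministic orthonormal images, and let $z_1,\dots,z_M$ be random images for which $K$ is defined. Then*

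$$\Big(\mathbb E\sum_j\langle w_j,z_j\rangle\Big)^2\le r\sqrt M\ \mathbb E\sum_jK(z_j).$$

*Proof.* The function
$$\Psi(b)=\max_v\Big\{\langle b,v\rangle-\tfrac12\|v\|^2-\sum_x\rho(|D_xv|)\Big\}$$
has gradient $u$. Since $u$ is Lipschitz in $b$, it has a Jacobian $J$ almost everywhere. Concavity of $s\mapsto\rho(\sqrt s)$ gives, for $v,d\in\mathbb R^2$ with $v\ne0$,
$$\rho(|v+d|)+\rho(|v-d|)-2\rho(|v|)\le\rho'(|v|)\,|d|^2/|v|.$$
Insert $u\pm tz$ in the maximum that defines $\Psi(b\pm tw)$. We obtain
$$\Psi(b+tw)+\Psi(b-tw)-2\Psi(b)\ge t^2\big(2\langle w,z\rangle-K(z)\big),$$
and hence $w^TJw\ge2\langle w,z\rangle-K(z)$. By Stein's identity,
$$\mathbb E\sum_jw_j^TJw_j=\mathbb E\sum_j\langle\eta,w_j\rangle\langle e,w_j\rangle\le r\sqrt M.$$
Now take $z=sz_j$ and optimize over the scalar $s$. $\square$

Let $V_t=\{x:|D_x\bar u|\le t\}$. Let $k(t)$ be the number of components of the graph on $\Omega$ formed by the forward edges of the pixels in $V_t$. Define the truncated variation

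$$T(v)=\sum_xW(|D_xv|),\qquad W(t)=\min(t,\lambda)\,q(\kappa t/\lambda).$$

The function $W$ is 2-Lipschitz, $W\le\lambda$, and $W(t)\ge7t/8$ for $t\le\lambda$.

**PROPOSITION 3.3.** *If $\lambda\ge1$, then, with an absolute constant $C$,*

$$k(\lambda)\le Cr^2,\qquad \mathbb E\,T(u)+T(\bar u)\le Cr^3\sqrt n.$$

*Proof.* **Components.** Write $k=k(\lambda)$, and let $w_j$ be the normalized indicators of the components. Call $x$ *spoiled* if $|D_xe|>\lambda/2$. The expected number of spoiled pixels is at most $32r^2$. Put $z_j=0$ if component $j$ meets the stencil of a spoiled pixel, and $z_j=w_j$ otherwise.

Wherever $D_xz_j\ne0$ we have $|D_xu|\ge\lambda/2$, so $K(z_j)\le17$. Also $\mathbb E\sum_j\langle w_j,z_j\rangle\ge k-96r^2$. By Lemma 3.2, either $k\le192r^2$ or $k^2/4\le17rk^{3/2}$. In both cases $k\le Cr^2$.

**The variation in one band of gray values.** For $j\in\mathbb Z$, let $n_j$ count the pixels with $\bar u_x\in[j\lambda,(j+1)\lambda)$. Set
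$$\nu=r\sqrt n/\lambda,\qquad \nu_j=\min(n_j,\nu),\qquad I_j=\big((j-1)\lambda,(j+2)\lambda\big).$$
Let $\pi_j(t)$ be the projection of $t-j\lambda$ onto $[-2\lambda,3\lambda]$, and put $X_j=\langle f,D\pi_j(u)\rangle$. By (2.1),

$$\mathbb EX_j=\mathbb E\langle\eta,\pi_j(u)-\pi_j(\bar u)\rangle-\mathbb E\langle e,\pi_j(u)\rangle\le(1+3\lambda)r\sqrt n\le4\lambda^2\nu. \tag{3.1}$$

Every edge contributes a non-negative amount to $X_j$, because $\pi_j$ is non-decreasing. If $u_x\in I_j$, the larger component of $D_xu$ alone contributes at least $\lambda W(|D_xu|)/2$.

A pixel counted by $n_j$ has $u_x\in I_j$ unless $|e_x|\ge\lambda$. The expected number of pixels with $|e_x|\ge\lambda$ is at most $r^2/\lambda^2$. Therefore

$$\mathbb E\,T(u)\le8\lambda\sum_j\nu_j+r^2. \tag{3.2}$$

**The number of relevant bands.** Call $j$ *good* if $\nu_j>0$ and $\sum_{|i-j|\le2}\nu_i\le10\nu_j$. The other indices carry at most half of $\sum_j\nu_j$. Keep the good indices in the residue class modulo 3 that contains the most of them, and let $M$ be their number. Then $\sum_j\nu_j\le6M\nu$, and the retained intervals $I_j$ are disjoint.

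Let $h_j$ be the $1/\lambda$-Lipschitz trapezoid that equals 1 on $[j\lambda,(j+1)\lambda]$ and 0 outside $I_j$. Put $Y_j=K(h_j(u))-\|h_j(u)\|^2$. We bound $Y_j$ in two ways. First,
$$\lambda|h_j(s)-h_j(t)|\le|\pi_j(s)-\pi_j(t)|\le|s-t|,$$
so $Y_j\le X_j/\lambda^2$. Second, each pixel contributes at most 2 to $Y_j$, and contributes nothing unless $u$ takes a value in $I_j$ on its stencil. Thus
$$Y_j\le6\sum_{|i-j|\le2}n_i+6\beta_j,\qquad \beta_j=\#\{x:u_x\in I_j,\ |e_x|\ge\lambda\}.$$
Together with (3.1), these bounds give $\mathbb EY_j\le60\nu_j+6\,\mathbb E\beta_j$ for good $j$.

For the retained indices take
$$w_j=h_j(\bar u)/\|h_j(\bar u)\|,\qquad z_j=h_j(u)/\|h_j(\bar u)\|.$$
The $w_j$ are orthonormal, and $\|h_j(\bar u)\|^2\ge n_j\ge\max(1,\nu_j)$. Disjointness gives $\sum_j\|z_j-w_j\|^2\le2\|e\|^2$ and $\sum_j\mathbb E\beta_j\le r^2$. Hence
$$\mathbb E\sum_j\langle w_j,z_j\rangle\ge M-r\sqrt{2M},\qquad \mathbb E\sum_jK(z_j)\le C(M+r^2).$$
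If $M\ge8r^2$, Lemma 3.2 yields $M^2\le CrM^{3/2}$. So $M\le Cr^2$ in all cases, and (3.2) gives $\mathbb E\,T(u)\le Cr^3\sqrt n$. Finally, $|T(u)-T(\bar u)|\le2\sqrt{8n}\,\|e\|$. $\square$

**THEOREM 3.4.** *If two profiles satisfy $p^2\le Aq$ on $[0,\infty)$, then $\Gamma_n(p,q)\le Cn^{2/3}$, where $C$ depends only on $\kappa$ and $A$. In particular:*

*(a) $\Gamma_n(p_{\rm mc})\le Cn^{2/3}$;*

*(b) $\Gamma_n(p,q)\le Cn^{2/3}$ for every $p$ in Table 2.1 and $q\in\{p_{\log},p_{\rm rat},p_{\rm atan}\}$.*

*Proof.* Note that $A\ge1$. We show that $\mathcal E(p,\bar u)\le Cn^{2/3}r^2$, whatever parameter $\lambda$ is used with $q$. Put $\lambda_0=n^{1/6}/r$.

If $\lambda<1$, then $|e_x-\eta_x|\le4$ gives $r^2\ge cn$. If $\lambda_0<1$, then $n^{2/3}r^2>n$. In both cases the bound $\mathcal E\le n$ suffices. So assume $\lambda,\lambda_0\ge1$. By Proposition 3.3,

$$\lambda_0\,\mathbb E\,T(u)+\lambda_0T(\bar u)+n/\lambda_0^2\le Cn^{2/3}r^2. \tag{3.3}$$

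*Case $\lambda\le\lambda_0$.* Use $p$ with the same $\lambda$. Let $f'$ be admissible for $u$ in this model and equal to $f$ wherever $D_xu=0$. With $t=|D_xu|$, we have $|f_x-f_x'|\le\kappa t$ and also $|f_x-f_x'|^2\le A\lambda^2q(\kappa t/\lambda)$. Hence $|f_x-f_x'|^2\le A\lambda W(t)$. By (2.2), the squared distance between the two minimizers is at most $C\lambda T(u)$, and (3.3) applies.

*Case $\lambda>\lambda_0$.* Use $p$ with parameter $\lambda_0$, and let $u',e',f',Q'$ refer to this model. Each pixel of $V_\lambda\setminus V_{\lambda_0}$ contributes at least $7\lambda_0/8$ to $T(\bar u)$ and has at most two forward edges. Thus $k(\lambda_0)\le k(\lambda)+3T(\bar u)/\lambda_0$.

Applying Lemma 3.1 to each of these $k(\lambda_0)$ components, we write $\eta=\zeta+D^Tg$, where $g$ is supported on $V_{\lambda_0}$ and
$$|g_x|\le\lambda_0,\qquad \mathbb E\|\zeta\|^2\le k(\lambda_0)+Cn/\lambda_0^2\le Cn^{2/3}r^2.$$
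By (2.1), $\|e'\|^2=\langle\zeta,e'\rangle+\langle g-f',De'\rangle$.

For $x\in V_{\lambda_0}$ we have $\langle g_x-f'_x,D_xu'\rangle\le\min(\kappa s^2,\lambda_0s)$ with $s=|D_xu'|$. The right side is $2\lambda_0$-Lipschitz in $s$, so
$$\langle g_x-f'_x,D_xe'\rangle\le\kappa|D_xe'|^2+4\lambda_0|D_x\bar u|.$$
For $x\notin V_{\lambda_0}$, monotonicity of $v\mapsto Q'(v)+\kappa v$ gives
$$-\langle f'_x,D_xe'\rangle\le\kappa|D_xe'|^2+|Q'(D_x\bar u)|\,|D_xe'|.$$
Here $|Q'(D_x\bar u)|^2\le A\lambda_0^2\,q(\kappa|D_x\bar u|/\lambda)\le A\lambda_0W(|D_x\bar u|)$. Summing over $x$,
$$(1-8\kappa)\|e'\|^2\le\Big(\|\zeta\|+\sqrt{8A\lambda_0T(\bar u)}\Big)\|e'\|+5\lambda_0T(\bar u),$$
and (3.3) applies again.

For (a), every profile satisfies $q\ge p_{\rm mc}$. For (b), $p^2\le(1+y)^{-2}\le q$. $\square$

## 4. A family of test images

Our images have two ingredients. A *labyrinth* with many thin teeth forces $\lambda$ to be large. A *gate* then carries a large flux, which is balanced for one penalty and unbalanced for another.

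Fix $0<\varepsilon\le1/4$ and an integer $\ell$ with $n^\varepsilon\le\ell\le n^{1/3}$. From now on $n$ is large. In this section, constants do not depend on the profiles, on $\lambda$ or on the gray values.

**Blocks.** Tile $\Omega$ by $3\times3$ blocks and give each block a gray value. The image $\bar u$ takes that value on the block, with one exception. If the right and upper neighbors of a block have the same value, then the *corner* of the block, meaning its upper right pixel, receives that value.

Call $x$ and its forward edges *flat* if $D_x\bar u=0$. Inspection of a block shows two facts.

- The non-corner pixels of a block are connected by flat edges. So are those of two adjacent blocks of equal value.
- A corner is joined by a flat edge to a non-corner pixel, unless its block and the right and upper neighbors have three different values. In that case we call the corner *exceptional*.

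**The labyrinth.** Lengths are measured in blocks. Black means the value 0 and white means a value $H\ge1$. Let $k=\lceil1/\varepsilon\rceil$, and let $M$ be the largest odd integer with $\ell M^{k-1}\le m/30$. Then $3\le M\le\ell$ and $\ell M^{k-1}\asymp m$.

A cell of level 1 is an $\ell\times\ell$ square whose rows are alternately black and white. A cell of level $j>1$ is an $M\times M$ array of squares, each the size of a cell of level $j-1$. Its rows follow the cycle black, mixed, white, mixed, so the first and last rows are monochrome. Each square of a mixed row is a cell of level $j-1$, turned so that its left side faces the adjacent black row and its right side faces the adjacent white row.

The labyrinth is a cell of level $k$, flanked by a black square on its left and a white square on its right, both of the same size as the cell. Every cell is thus flanked by a black and a white square of its own size.

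A *tooth* is an interior black row of a level-1 cell, with its two end blocks removed. There are $\asymp n/\ell$ teeth.

**The gate.** When present, the gate is a rectangle of bounded width and of height $\ell$ or $2\ell$. It has boundedly many connected monochrome parts and produces boundedly many exceptional pixels. Two monochrome squares of side $\lfloor m/30\rfloor$, the *reservoirs*, adjoin it. The left reservoir has its top aligned with the top of the gate. The right reservoir has its bottom aligned with the bottom of the gate. All values in the gate and the reservoirs are at most 0.

Place this assembly and the labyrinth at distance $\asymp m$ from each other and from the frame. Color everything else white, including any pixels left over by the tiling. The placement can be chosen so that this background splits into boundedly many rectangles with sides $\asymp m$.

A *wall pixel* is one whose stencil has both white and non-white pixels. At a wall pixel, $|D_x\bar u|\ge H$. The remaining non-flat pixels are *interface pixels*. At non-flat pixels write $\bar f_x=Q(D_x\bar u)$, for the model under discussion.

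**PROPOSITION 4.1.** *There is $C_1=C_1(\varepsilon)\ge1$ with the following property. Put $\Lambda=C_1\sqrt{\ell\log n}$ and fix $\gamma\in(0,1]$. Consider the model with $\lambda=\Lambda$ and a profile $q$ such that $q(\kappa H/\Lambda)\le1/n$. Let $f^1$ be a deterministic field, supported in the gate and reservoirs, such that*

- *$f^1_x=\bar f_x$ at interface pixels,*
- *$f^1_x=0$ at wall pixels,*
- *$|f^1_x|\le\Lambda-\gamma\sqrt\ell$ at flat pixels.*

*Then $\mathcal E(q,\bar u)\le C(1+\|D^Tf^1\|^2)$, where $C$ may depend on $\gamma$. Without a gate, $\mathcal E(q,\bar u)\le C$.*

See the appendix for the proof. We turn to necessary conditions for a small error. Write $\eta(S)=\sum_{x\in S}\eta_x$ and $\partial S=\{x:D_x1_S\ne0\}$. A *level set* is the set of all pixels with a given gray value.

**PROPOSITION 4.2.** *There is $c_0>0$ such that, with probability tending to one, the following hold simultaneously for all profiles and all $\lambda>0$.*

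*(a) Every level set $S$ of $\bar u$ satisfies*

$$|\langle\bar f,D1_S\rangle|\le C\sqrt{|S|}\,(\|e\|+\log n)+C\|e\|\Big(\sum_{x\in\partial S}\frac{|\bar f_x|^2}{|D_x\bar u|^2}\Big)^{1/2}. \tag{4.1}$$

*(b) If $\|e\|^2\le c_0n/\ell$, then $\lambda>\sqrt\ell$ and $\rho'(H)\le1$.*

*Proof.* For a tooth $Z$, the set $\partial Z$ has boundedly many flat pixels, all at its ends. Their contribution to $\langle f,D1_Z\rangle$ is at most $C_2\lambda$ in modulus. We work on the event that $|\eta(S)|\le\sqrt{|S|}\log n$ for each level set $S$, and that

$$\sum_Z\big(|\eta(Z)|-C_2\sqrt\ell\big)_+\ge c\,n/\sqrt\ell. \tag{4.2}$$

The summands are independent, with mean $\asymp\sqrt\ell$ and variance $O(\ell)$. By Chebyshev's inequality, this event has probability tending to one for small $c$.

By (2.1), $\langle f,D1_S\rangle=\eta(S)-e(S)$. For a level set, $\partial S$ has no flat pixels and $|\partial S|\le3|S|$. So (a) follows from (2.3) and the Cauchy–Schwarz inequality.

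For (b), put $\omega=\rho'(H)$ and apply (a) to the white set. Since white is the highest value, every term on the left of (4.1) is non-negative. The long sides of the teeth supply $\asymp n$ terms equal to $\omega$. Hence
$$cn\omega\le C\sqrt n\,(\|e\|+\log n)+C\sqrt n\,\|e\|\,\omega.$$
Since $\|e\|=o(\sqrt n)$, this gives $\omega\le C(\|e\|+\log n)/\sqrt n\le1$.

At wall pixels, $|f_x|\le\omega+\kappa|D_xe|$. Suppose $\lambda\le\sqrt\ell$. Apply the identity $\eta(Z)=e(Z)+\langle f,D1_Z\rangle$ to each tooth and use (4.2). We get
$$cn/\sqrt\ell\le C\sqrt n\,\|e\|+Cn\omega\le C\sqrt n\,(\|e\|+\log n),$$
which is false if $c_0$ is small. $\square$

The last tool spreads the flux of the gate over a reservoir. Its proof is also in the appendix.

**LEMMA 4.3.** *Let $0<\vartheta\le1$. Suppose that a flow $\Phi>0$ enters the grid $\{1,\dots,L\}\times\{0,\dots,N+L\}$ from the left on each of the rows $0,\dots,N-1$. It has a continuation inside the grid whose horizontal components are at most $\Phi$, whose vertical components are at most $\vartheta\Phi$, and whose divergence has squared norm at most $4N^2\Phi^2/(\vartheta L^2)$.*

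To apply the lemma, we first prolong the flow horizontally through one column of blocks of a reservoir, and then take $L=\lfloor m/30\rfloor$ pixels. The flow opens upwards in the right reservoir. After a half-turn and a change of sign, it opens downwards in the left one. For $N=O(\ell)$ it uses only flat edges.

## 5. Examples

All lower bounds on $\|e\|$ below are proved on the event of Proposition 4.2. They hold for all $\lambda$ at once, so they bound $\mathcal E$ from below up to a constant factor.

**Example 1.** A binary labyrinth separates profiles with different tails.

**THEOREM 5.1.** *Fix $0<\varepsilon\le1/4$ and let $n$ be large in terms of $\varepsilon$ and $\kappa$. If some $y\ge1$ satisfies*

$$q(y)\le1/n,\qquad p\big(C_1y\sqrt{\log n}\big)\ge n^{-\varepsilon/2}, \tag{5.1}$$

*then $\Gamma_n(p,q)\ge c\,n^{1-\varepsilon}$, with $c=c(\varepsilon,\kappa)>0$. Consequently, $\Gamma_n(p,q)=n^{1-o(1)}$ in these cases:*

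*(a) $p\in\{p_{\log},p_{\rm rat},p_{\rm atan}\}$ and $q=p_{\exp}$;*

*(b) $p=p_{\exp}$, and $q$ is either $p_{\rm mc}$ or the regular profile $\exp(1-e^y)$.*

*Proof.* Take no gate, $\ell=\lceil n^\varepsilon\rceil$ and $H=\Lambda y/\kappa$. Proposition 4.1 gives $\mathcal E(q,\bar u)\le C$.

For the profile $p$, any $\lambda>\sqrt\ell$ gives
$$\rho'(H)>\sqrt\ell\;p\big(C_1y\sqrt{\log n}\big)\ge1.$$
The two conclusions of Proposition 4.2(b) are therefore incompatible, so $\|e\|^2>c_0n/\ell$ for every $\lambda$.

For each fixed $\varepsilon$ and large $n$, condition (5.1) holds with $y=\log n$ in case (a) and with $y=\log(1+\log n)$ in case (b). $\square$

In the next two examples we take
$$\varepsilon=1/4,\qquad \ell=\big\lfloor n^{1/3}/\sqrt{\log n}\big\rfloor,\qquad H=n^2.$$
Since $\ell^2=o(n/\ell)$, Proposition 4.2(b) applies whenever $\|e\|\le\ell$. In that case the wall pixels contribute at most 1 to the sum on the right of (4.1).

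**Example 2.** A gate made of one strip handles the profiles that decay quickly.

**THEOREM 5.2.** *There are $c>0$ and $n_0$, depending only on $\kappa$, with the following property. For every $n\ge n_0$ and every profile $p$, there is a regular profile $q$, which may depend on $n$, such that*
$$\Gamma_n(p,q)\ge c\,n^{2/3}/\log n.$$

*Proof.* If $p(n^{1/4})\ge1/2$, then (5.1) holds with $q=p_{\exp}$ and $y=\log n$, so $\Gamma_n(p,q)\ge cn^{3/4}$. Assume therefore that $p(n^{1/4})<1/2$.

Let the gate be one column of $\ell$ blocks with value $-n$. Give the left reservoir the value $-n-\sqrt\ell$ and the right reservoir the value 0. Along the top pixel row of the gate there are only wall pixels. Each of the other $N=3\ell-1$ rows has exactly two interface pixels, with gradients $(\sqrt\ell,0)$ and $(n,0)$.

*The profile $q$ succeeds.* Put $\delta=\kappa\sqrt\ell/(2\Lambda)\asymp(\log n)^{-1/2}$. Choose a regular profile such that
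$$q=1-\delta\ \text{ on }[2\delta,\kappa n/\Lambda],\qquad q(\kappa H/\Lambda)\le1/n.$$
With $\lambda=\Lambda$, both interfaces carry $\bar f_x=(\Phi,0)$, where $\Phi=(1-\delta)\Lambda$. Continue this flow horizontally across the gate, and into both reservoirs by Lemma 4.3 with $\vartheta=\delta/2$. The resulting field satisfies
$$|f^1_x|\le(1-\delta/2)\Lambda=\Lambda-\frac\kappa4\sqrt\ell,\qquad \|D^Tf^1\|^2\le\frac{C\ell^2\Lambda^2}{\delta n}\le C.$$
Proposition 4.1 gives $\mathcal E(q,\bar u)\le C$.

*The profile $p$ fails.* Suppose that $\|e\|\le c_1\ell$ for some $\lambda$, where $c_1$ is a small constant. Then $\lambda>\sqrt\ell$ and $\rho'(H)\le1$. In particular,
$$\rho'(\sqrt\ell)\ge\lambda-\kappa\sqrt\ell\ge2\lambda/3.$$
Apply (4.1) to the left reservoir. It has the lowest value, so all terms on the left have the same sign, and
$$2N\lambda/3\le C\sqrt n\,\ell+Cc_1\ell\lambda.$$
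For small $c_1$ this gives $\lambda\le C\sqrt n$. Hence $\kappa n/\lambda\ge n^{1/4}$, and so $\rho'(n)\le\lambda/2$.

Now apply (4.1) to the gate, whose boundary has only $O(1)$ wall pixels:
$$N\lambda/6-C\le C\sqrt\ell\,(\|e\|+\log n)+C\lambda\|e\|\le C\lambda(c_1\ell+\log n).$$
This is false for small $c_1$ and large $n$. Thus $\mathcal E(p,\bar u)\ge c\ell^2$. $\square$

Theorems 3.4(a) and 5.2 prove (1.2).

**Example 3.** The competitor in Example 2 was built for the image. Against the exponential penalty, each of the three older penalties already attains the exponent $2/3$.

**THEOREM 5.3.** *For $q\in\{p_{\log},p_{\rm rat},p_{\rm atan}\}$ and large $n$,*
$$n^{2/3}e^{-C\sqrt{\log n}}\le\Gamma_n(p_{\exp},q)\le Cn^{2/3}.$$

*Proof.* The upper bound is Theorem 3.4(b).

For the lower bound take a gate of height $2\ell$, cut into four parts by three square-wave interfaces. Interface $i$ has a fixed abscissa in even block rows and is displaced to the right by $d_i=64^i$ blocks in odd rows. The ranges of columns occupied by the interfaces are three blocks apart from each other and from the sides of the gate. From left to right, the values increase by $g_1,g_2,g_3$ and end at 0. Each reservoir has the value of the adjoining part.

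Group the block rows into $\ell$ *periods* of two rows. In each period other than the first and last, interface $i$ has $6d_i+2$ pixels with one cut forward edge and two pixels with two. For any model, the flux of $\bar f$ across it in one such period is therefore
$$\Phi_i=(6d_i+2)\rho'(g_i)+2\sqrt2\,\rho'(\sqrt2g_i).$$
In particular,

$$6d_i\,\rho'(g_i)\le\Phi_i\le7d_i\,\rho'(g_i). \tag{5.2}$$

*The profile $q$ succeeds.* Use $\lambda=\Lambda$, and let $\theta>0$ be a small constant. By continuity we can choose $g_i=\Lambda y_i/\kappa$, with $y_i$ independent of $n$, so that $\Phi_1=\Phi_2=\Phi_3=\theta\Lambda$.

By (5.2), $q(y_i)/q(y_{i+1})>54$. As $\theta\to0$ we have $y_i\to\infty$, and $q(y)$ is asymptotic to a multiple of $y^{-1}$ or $y^{-2}$. So for small $\theta$,

$$y_{i+1}\ge5y_i\qquad(i=1,2). \tag{5.3}$$

In each interior period, the sources created by the interface fluxes sum to zero on each of the two inner parts, and to $\mp\theta\Lambda$ on the two outer parts. Route them along flat paths of bounded length. In the inner parts let them cancel. In the outer parts let them reach the reservoirs as a flow $\theta\Lambda/6$ on each of the six pixel rows of the period. Then apply Lemma 4.3 with $\vartheta=1$.

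The first and last periods leave $O(1)$ sources of size $O(\theta\Lambda)$. None lies at an exceptional pixel. Indeed, such a pixel is at the top of the gate, both it and its left neighbor are wall pixels, and the edge below it has no jump. Spread each remaining source evenly over its part of the gate, along a spanning tree of flat edges.

The resulting field satisfies $|f^1_x|\le C\theta\Lambda$, with $C$ independent of $\theta$, and
$$\|D^Tf^1\|^2\le C\ell^2\Lambda^2/n+C\Lambda^2/\ell\le C\log n.$$
Fix $\theta$ so small that $|f^1_x|\le\Lambda/2$ and (5.3) holds. Proposition 4.1 gives $\mathcal E(q,\bar u)\le C\log n$.

*The exponential profile fails.* We may assume $\|e\|\le\ell$, so that $\lambda>\sqrt\ell$ and $\rho'(H)\le1$. Now $\rho'(g_i)=\lambda e^{-ty_i}$, where $t=\Lambda/\lambda\le C_1\sqrt{\log n}$.

Suppose that both ratios $\Phi_{i+1}/\Phi_i$ lie in $[1/2,2]$. Then (5.2) gives
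$$\log16\le t(y_{i+1}-y_i)\le\log256\qquad(i=1,2).$$
Hence $y_3-y_2\le2(y_2-y_1)$, contrary to (5.3). So for some $i\in\{1,2\}$,
$$|\Phi_i-\Phi_{i+1}|\ge\Phi/2,\qquad \Phi:=\max(\Phi_i,\Phi_{i+1})\ge\sqrt\ell\,e^{-C\sqrt{\log n}}\ge1.$$
Apply (4.1) to the part between these two interfaces:
$$(\ell/2-C)\Phi-C\le C\sqrt\ell\,(\|e\|+\log n)+C\|e\|\big(\sqrt\ell\,\Phi/\Lambda+1\big).$$
Dividing by $\Phi$ gives $\ell\le Ce^{C\sqrt{\log n}}(\|e\|+\log n)$. After enlarging $C$, we obtain $\|e\|^2\ge n^{2/3}e^{-C\sqrt{\log n}}$, and the theorem follows. $\square$

Theorems 5.1 and 5.3 prove (1.3).

**REMARK 5.4.** The error bounds for the losing penalty hold simultaneously for all $\lambda$. They therefore survive any data-driven choice of $\mu$, including the discrepancy principle used in [9].

## 6. Conclusions

For scale-covariant penalties and a fixed ratio $a/\mu<1/8$, no penalty in the CNC model is close to best on every image. The smallest achievable worst-case loss is $n^{2/3}$, up to one logarithmic factor, and the minimax-concave penalty achieves it to that accuracy. Each of the four penalties of [9] has worst-case loss $n^{1-o(1)}$, already on binary images.

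The logarithmic gap in (1.2) remains open. So do the corresponding questions at the endpoint $\kappa=1/8$ and for images of bounded contrast.

## APPENDIX

**Proof of Lemma 3.1.** As in [10], order the vertices by a depth-first search of a spanning tree. The tree paths between consecutive vertices use each edge at most twice. It therefore suffices to treat a path on $N$ vertices, with edge flows bounded by $s=t/4$.

Call an interval $I$ *bad* if, after subtracting from $\eta$ its mean on $I$, some initial partial sum exceeds $s$ in modulus. Then some initial partial sum of $\eta$ itself exceeds $s/2$ in modulus. The Gaussian maximal inequality gives
$$\mathbb P(I\text{ is bad})\le2\exp\big(-s^2/(8|I|)\big).$$

Starting from the whole path, bisect bad intervals as evenly as possible until none remains. On the final intervals, the centered partial sums define a flow bounded by $s$. The residual is the projection of $\eta$ onto the functions that are constant on those intervals.

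The squared norm of this projection is the square of one standard Gaussian variable, plus the square of a standard Gaussian Haar coefficient for each interval that was split. The full bisection tree has at most $2N2^{-j}$ intervals with length in $[2^j,2^{j+1})$. By the Cauchy–Schwarz inequality, the expected squared norm is at most
$$1+\sum_I\sqrt{3\,\mathbb P(I\text{ is bad})}\le1+CN\sum_{j\ge1}2^{-j}e^{-s^22^{-j}/32}\le1+CN/s^2.\qquad\square$$

**Proof of Proposition 4.1.** We construct a random flow $f^0$ on flat edges such that

- $|f^0_x|\le\Lambda$ everywhere,
- $|f^0_x|\le\gamma\sqrt\ell$ in the gate and the reservoirs,
- $\mathbb E\|\eta-D^Tf^0\|^2\le C$.

Assign each non-exceptional corner to a block to which it is joined by a flat edge. Assign leftover pixels to the nearest block. Outside the gate, collect the noise assigned to each block at its lower left pixel. The block masses are then independent centered Gaussian variables of bounded variance. Flows between adjacent blocks of equal value can be realized on flat edges.

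*Rectangles.* In a monochrome rectangle of bounded aspect ratio, the noise can be spread evenly over the blocks by a flow that is linear in $\eta$ and has standard deviation $O(\log n)$ on each edge. To see this, bisect the longer side, spread the mass in each half recursively, and then equalize the halves along parallel lines. If the sides are of order $s$, the last step moves a mass of standard deviation $O(s)$ along $\asymp s$ lines. Each of the $O(\log n)$ levels thus contributes $O(1)$.

*Cells.* We show by induction on the level that the noise of a cell can be moved to its two flanking squares, and spread evenly there, by a linear flow of standard deviation $O(\sqrt\ell)$ on each edge.

Let the cell be an $L\times L$ array of squares of side $s$, so that $L\le\ell$. At level 1 the squares are single blocks. Spread the noise of each monochrome square over that square, and drain the subcells into their flanking squares. Each monochrome square flanks at most two subcells. These squares now hold evenly spread, independent masses of variance $O(s^2)$.

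Move the mass of each monochrome row along its $s$ lines into the flanking square of the same color, and deposit it evenly along the continuation of those lines. The flow on an edge has standard deviation $O(\sqrt{Ls^2}/s)=O(\sqrt\ell)$. Then equalize the flanking square in the perpendicular direction. This moves a mass of standard deviation $O(Ls)$ along $Ls$ lines and adds $O(1)$. The number of levels is fixed, so the claim follows.

*Assembly.* Drain the top-level cell, and spread the noise of its flanking squares, of the reservoirs and of the background rectangles. What remains outside the gate is evenly spread on boundedly many rectangles of area $\asymp n$, each holding a mass of variance $O(n)$. Its expected squared norm is $O(1)$.

These flows are Gaussian. If $C_1$ is large, a union bound shows that, except with probability $n^{-2}$, they are at most $\Lambda/2$ everywhere and at most $\log^2n$ outside the labyrinth. On the excluded event set them to zero. This adds at most $(n^{-2}\,\mathbb E\|\eta\|^4)^{1/2}=O(1)$ to the expected squared residual.

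Each part of the gate has $O(\ell)$ pixels. Lemma 3.1 with $t=\gamma\sqrt\ell/2$ leaves an expected squared residual $O(1)$ there. The exceptional pixels add $O(1)$. This completes the construction of $f^0$.

Finally, let $f^2$ equal $\bar f$ at wall pixels and zero elsewhere. Then $|f^2_x|\le\Lambda/n$, so $\|D^Tf^2\|^2\le8\Lambda^2/n\le C$. The field $f^0+f^1+f^2$ is admissible for $\bar u$, and (2.2) with $u'=\bar u$ proves the proposition. $\square$

**Proof of Lemma 4.3.** For $0\le i\le L$ and $j\ge0$ put
$$h_i=1-\frac{i^2}{L^2},\qquad \chi_i(j)=\min\Big(\frac{j}{N+\vartheta i},1\Big),\qquad \Delta_i(j)=\chi_i(j+1)-\chi_i(j).$$
Send $N\Phi h_i\Delta_i(j)$ from $(i,j)$ to $(i+1,j)$. For $i=0$ this is the prescribed inflow, and for $i=L$ it vanishes. For $i\ge1$, send $N\Phi h_i\big(\chi_{i-1}(j+1)-\chi_i(j+1)\big)$ from $(i,j)$ to $(i,j+1)$.

The bounds on the components follow from $0\le\Delta_i\le1/N$ and $0\le\chi_{i-1}-\chi_i\le\vartheta/N$. The net outflow at $(i,j)$ equals $N\Phi(h_i-h_{i-1})\Delta_{i-1}(j)$. We have $|h_i-h_{i-1}|\le2i/L^2$ and $\sum_j\Delta_{i-1}(j)^2\le1/(\vartheta i)$. The squared norm of the divergence is therefore at most
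$$N^2\Phi^2\sum_{i=1}^L\frac{4i}{\vartheta L^4}\le\frac{4N^2\Phi^2}{\vartheta L^2}.\qquad\square$$
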